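\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\setlist{font=\normalfont,topsep=1ex,parsep=0ex}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
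\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title{\bfseries Convergence analysis of nonmonotone proximal gradient methods without quadratic sufficient decrease: the critical orders two and four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Proofs that the iterates of a proximal gradient method converge under the Kurdyka--{\L}ojasiewicz property rest on a decrease, of the objective or of a merit function, proportional to the square of the step. We determine when this square is needed. Consider the monotone, average and max line searches with a required decrease of order $\|x^{k+1}-x^k\|^p$. Let the smooth term be subanalytic with a locally Lipschitz gradient, and let the nonsmooth term be locally polyhedral, which covers unconstrained problems, linear constraints, and $\ell_1$ and $\ell_0$ penalties. We prove that for every $p\in[2,4)$, a sequence with an accumulation point converges to a stationary point, although its length may be infinite for every $p>2$. For $p=4$, convergence fails for the gradient method on a quartic polynomial. For general nonsmooth terms no relaxation of the exponent is possible: for every $p>2$, convergence fails with a convex polynomial objective and a convex quadratic proximal term. The proof replaces finite length by finite $r$-variation with $r<2$, and the {\L}ojasiewicz inequality by a version with a H\"older continuous vector field. It also yields a convergence criterion that involves no line search.
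\par\addvspace{\baselineskip}}

\section{Introduction}\label{Sec:Intro}

We study the composite problem
\begin{equation}\label{Eq:P}\tag{Q}
	\min_{x\in\X}\ q(x):=f(x)+g(x)
\end{equation}
on a Euclidean space $\X$, where $f\colon\X\to\R$ has a locally Lipschitz continuous gradient and $g\colon\X\to\R\cup\{\infty\}$ is proper and lower semicontinuous. A nonmonotone proximal gradient (NPG) method increases its proximal parameter $\gamma_k$ until the new point satisfies
\begin{equation}\label{Eq:Test}
	q(x^{k+1})\le \Phi_k-\delta\frac{\gamma_k}{2}\|x^{k+1}-x^k\|^p .
\end{equation}
The reference value $\Phi_k$ is a weighted \emph{average} of past objective values, following Zhang and Hager \cite{ZH}, or the \emph{maximum} of the latest ones, following Grippo, Lampariello and Lucidi \cite{GLL}. Both rules contain the monotone choice $\Phi_k=q(x^k)$. We call $p$ the \emph{order} of the decrease.

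For the customary order $p=2$, convergence of the whole sequence under the Kurdyka--{\L}ojasiewicz (KL) property is well understood. The monotone case goes back to \cite{AMA,ABS}, and \cite{JKM} treats it with a locally Lipschitz gradient. The average rule is analyzed in \cite{QTPQ1,KL,JW}, and the max rule in \cite{JW,QTPQ2,JW2}. For all three rules, a single accumulation point with the KL property forces convergence \cite{JKM,KL,JW2}.

These proofs differ in how they extract a quadratic decrease from the line search, for instance by partitioning the indices. All of them then use it to show that the sequence has finite length. Jia and Wang \cite{JW} stress that the outcome does not depend on the partition. They also remark, there and again in \cite{JW2}, that sufficient decrease seems indispensable for arguments based on the KL property. Stationarity of accumulation points, in contrast, has long been proved with general forcing functions in place of the square \cite{OR}. Such functions also appear in the formulation of the max rule \cite[Section~1.1]{QTPQ2}, and cubic tests are used in line search methods with complexity guarantees \cite{RW}. This raises the question of whether the square is needed by the method or only by the proof.

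The existing technique says little about this. Higher orders are harmless when they are matched by a relative error of higher order, as in cubic regularization \cite{ZWL}, but a proximal gradient step has a relative error of first order only. If the desingularization function is $ct^\theta$, the usual argument gives finite length for $p<2+\theta/(1-\theta)$. This range ends at $3$ for $\theta=1/2$, and it contains no $p>2$ that works for all polynomials.

We answer the question for every $p\ge2$ and for all three rules. Let $f$ be subanalytic, for example real analytic or semialgebraic.
\begin{enumerate}
\item If $g$ is polyhedral at an accumulation point (Definition~\ref{Def:Poly}) and $2\le p<4$, then the whole sequence converges to this point, which is stationary (Theorem~\ref{Thm:Main}). Boundedness of the iterates is not assumed. The length may be infinite for every $p>2$ (Remark~\ref{Rem:Length}).
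\item For $p\ge4$ this is false, even if $g=0$ and $f$ is a quartic polynomial satisfying the Polyak--{\L}ojasiewicz inequality (Theorem~\ref{Thm:Four}).
\item Without polyhedrality it is false for every $p>2$, even if $q$ is a convex polynomial and $g$ is a convex quadratic form (Theorem~\ref{Thm:Two}).
\end{enumerate}
So the order two cannot be raised in the generality of \cite{JW}, whereas the critical order is four for gradient methods and for the most common regularizers. To our knowledge, (a) is new even for the monotone gradient method on polynomials. We also obtain a criterion that does not refer to an acceptance rule (Theorem~\ref{Thm:Free}). It implies that a bounded gradient sequence with arbitrary bounded stepsizes converges as soon as $f(x^k)-\inf f=O(k^{-1-\varepsilon})$ for some $\varepsilon>0$. The rate $O(1/k)$ is not enough.

The number four has a simple explanation. Under a weak test, the iterates can bounce across a valley with almost constant amplitude $a$. Each bounce costs $a^p$ out of an energy of order $a^2$ and moves the iterate by about $a^2$ along the valley. The total drift is thus of order $a^{4-p}$. This second-order drift is familiar from work on the edge of stability \cite{ALP}. The difficulty is to show that nothing worse happens at an arbitrarily degenerate point of a function that need not be twice differentiable.

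To this end, we test the steps against vector fields and sum by means of Young's inequality \cite{Young}, which captures the cancellation between bounces. Fields tangent to a Lipschitz stratification \cite{Mostowski,Parusinski} bound the $r$-variation of the iterates for $r<2$. A second field bounds the time spent at each level of the merit function. We construct it from the finiteness principle of Fefferman and Shvartsman \cite{FS}. The closest earlier work in method that we know of is by Lai and Song \cite{LS}, who use stratifications to prove convergence without finite length for subgradient sequences with stepsizes of order $1/k$. In our setting the stepsizes do not tend to zero.

The paper proceeds as follows. Section~\ref{Sec:Pre} collects the tools. Section~\ref{Sec:Conv} states the method and proves the convergence results. Section~\ref{Sec:Sharp} contains the two counterexamples, and Section~\ref{Sec:Con} gives some final comments.

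\section{Preliminaries}\label{Sec:Pre}

Let $n:=\dim\X$, and let $B_\rho(x)$ be the closed ball of radius $\rho$ around $x$. We write $\widehat\partial g$ for the regular (Fr\'echet) subdifferential and $\partial$ for the subdifferential of a convex function. A point $\bar x$ is \emph{stationary} for \eqref{Eq:P} if $-\nabla f(\bar x)\in\widehat\partial g(\bar x)$; this implies M-stationarity. The letter $C$ denotes positive constants that may change from line to line.

\begin{definition}\label{Def:Poly}
The function $g$ is \emph{polyhedral at} $\bar x\in\dom g$ if there are a proper convex function $\hat g$ with polyhedral epigraph and a number $\bar c>g(\bar x)$ such that $\min\{g,\bar c\}=\min\{\hat g,\bar c\}$ near $\bar x$.
\end{definition}

Convex polyhedral functions have this property at every point of their domain. Examples are $g=0$, the $\ell_1$ and $\ell_\infty$ norms, indicator functions of polyhedra, and sums of these. The property persists if a positive multiple of $\|\cdot\|_0$ is added, because enlarging the support near $\bar x$ raises the value by a fixed amount.

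We use \emph{definable} as a synonym for globally subanalytic, and refer to \cite{DM} for the following facts. Semialgebraic sets are definable, and so is the restriction of a continuous subanalytic function to a closed ball. Sets described by first-order formulas in definable data are definable. Every definable family of nonempty sets has a definable selection. Finally, a definable function $\varphi\colon(0,1)\to\R$ has a Puiseux expansion at $0$. In particular, it is continuously differentiable near $0$, and as $t\downarrow0$:
\begin{enumerate}[label=(P\arabic*)]
\item $|t\varphi'(t)|\le C|\varphi(t)|$;
\item if $\varphi$ is bounded, then $t\varphi'(t)=O(t^\kappa)$ for some $\kappa>0$;
\item $\varphi(t)/t$ has a limit in $[-\infty,\infty]$, and if it is finite, then $\varphi'(t)$ has the same limit.
\end{enumerate}

Parts (a) and (b) of the next result state the existence of Lipschitz stratifications in the sense of Mostowski \cite{Mostowski}, proved for subanalytic sets by Parusi\'nski \cite{Parusinski}; see also \cite{NV}. Part (c) is a theorem of Kurdyka \cite{Kurdyka} and holds for every bounded subanalytic set.

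\begin{theorem}\label{Thm:Strat}
Let $Z\subset\R^N$ be a compact subanalytic set, and let finitely many compact subanalytic subsets of $Z$ be given. There are compact subanalytic sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^N=Z$ and a constant $C$ with the following properties.
\begin{enumerate}
\item Each $Z^l\setminus Z^{l-1}$ is empty or a smooth submanifold of dimension $l$. Its connected components are called strata, and each of the given subsets is a union of strata.
\item Call a vector field \emph{stratified} if it is tangent, at each point, to the stratum containing that point. If $Y$ is compact and $Z^{l-1}\subset Y\subset Z^l$, then every stratified field on $Y$ that is $1$-Lipschitz and bounded by $1$ extends to a stratified field on $Z$ that is $C$-Lipschitz and bounded by $C$.
\item Each $Z^l\setminus Z^{l-1}$ is a finite union of pieces such that any two points $z,z'$ of a piece are joined in that piece by an arc of length at most $C\|z-z'\|$.
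\end{enumerate}
\end{theorem}

We also need the finiteness principle for Lipschitz selections.

\begin{theorem}[Fefferman and Shvartsman \cite{FS}]\label{Thm:FS}
Let $F$ assign a nonempty compact convex subset of $\X$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then $F$ has a $C\lambda$-Lipschitz selection, where $C$ depends only on $n$.
\end{theorem}

For $r\ge1$, the \emph{$r$-variation} of a finite sequence $z^i,\dots,z^j$ is
\[
	V_r(z;i,j):=\max_{i=k_0<\dots<k_M=j}\Big(\sum_{l=1}^M\|z^{k_l}-z^{k_{l-1}}\|^r\Big)^{1/r}.
\]
It dominates the diameter, and $V_1$ is the length. Under concatenation of index intervals, $V_r$ is subadditive and $V_r^r$ is superadditive. We include the short proof of the discrete Young inequality \cite{Young}.

\begin{lemma}\label{Lem:Young}
Let $1\le r<1+\beta\le2$, and let the vector field $\xi$ satisfy $\|\xi(z)-\xi(z')\|\le H\|z-z'\|^\beta$. Then, with $C$ depending only on $r$ and $\beta$,
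\[
	\Big|\sum_{k=i}^{j-1}\ip{\xi(z^k)-\xi(z^i)}{z^{k+1}-z^k}\Big|\le CH\,V_r(z;i,j)^{1+\beta}.
\]
\end{lemma}
\begin{proof}
Put $V:=V_r(z;i,j)$, and associate with each partition of $[i,j]$ the sum $\sum_l\ip{\xi(z^{k_l})}{z^{k_{l+1}}-z^{k_l}}$. If the partition has $M\ge1$ interior points, then one of them satisfies $V_r(z;k_{l-1},k_{l+1})^r\le2V^r/M$. Deleting it changes the sum by $\ip{\xi(z^{k_l})-\xi(z^{k_{l-1}})}{z^{k_{l+1}}-z^{k_l}}$, whose modulus is at most $H(2/M)^{(1+\beta)/r}V^{1+\beta}$. Start from the finest partition and delete all interior points in this way. The bounds are summable in $M$.
\end{proof}

\section{The NPG Method with Decrease of Order $p$ and Convergence Results}\label{Sec:Conv}

Algorithm~\ref{Alg:NPG} contains both line searches. For $p=2$ it reduces to the two methods of \cite{JW}. Throughout, we write $\Delta^k:=x^{k+1}-x^k$.

\begin{algorithm}[ht]
\caption{An NPG Method with Decrease of Order $p$}\label{Alg:NPG}
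\begin{algorithmic}[1]
\REQUIRE $p\ge2$, $\tau>1$, $0<\gamma_{\min}\le\gamma_{\max}<\infty$, $\delta\in(0,1)$, $x^0\in\dom g$, and either $\omega_{\min}\in(0,1]$ (average rule) or $m\in\N$ (max rule).
\STATE Set $\Phi_0:=q(x^0)$.
\FOR{$k=0,1,2,\dots$}
\STATE Pick $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$.
\STATE For $\gamma_k=\gamma_k^0,\tau\gamma_k^0,\tau^2\gamma_k^0,\dots$, compute a solution $x^{k+1}$ of
\begin{equation}\label{Eq:Sub}
	\min_{x\in\X}\ \ip{\nabla f(x^k)}{x-x^k}+\frac{\gamma_k}{2}\|x-x^k\|^2+g(x),
\end{equation}
and keep the first pair $(\gamma_k,x^{k+1})$ that satisfies \eqref{Eq:Test}.
\STATE Average rule: set $\Phi_{k+1}:=(1-\omega_k)\Phi_k+\omega_kq(x^{k+1})$ with $\omega_k\in[\omega_{\min},1]$.
\STATE Max rule: set $\Phi_{k+1}:=\max\{q(x^{k+1-j})\mid 0\le j\le\min\{m,k+1\}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our basic hypotheses are those of \cite{JKM,JW}.

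\begin{assumption}\label{Ass:Basic}\leavevmode
\begin{enumerate}
\item $\inf q>-\infty$.
\item The function $g$ has an affine minorant.
\item The gradient $\nabla f$ is Lipschitz continuous on bounded sets.
\end{enumerate}
\end{assumption}

The subsequential theory does not depend on $p$. The proof below adapts standard arguments for $p=2$; see \cite{GLL,KM,DeMarchi,JW2}.

\begin{proposition}\label{Prop:Basic}
Under Assumption~\ref{Ass:Basic}, Algorithm~\ref{Alg:NPG} is well defined, and the following statements hold.
\begin{enumerate}
\item $q(x^k)\le\Phi_k$, the sequence $\{\Phi_k\}$ decreases to a finite limit $q_*$, and $\{\Delta^k\}$ is bounded.
\item If $\{x^k\}_{k\in\K}$ is bounded, then so is $\{\gamma_k\}_{k\in\K}$.
\item If $\{x^k\}_{k\in\K}$ is bounded, then $q(x^{k+j})\to_\K q_*$ and $\Delta^{k+j}\to_\K0$ for each fixed integer $j$.
\item Every accumulation point $\bar x$ is stationary and satisfies $q(\bar x)=q_*$.
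\end{enumerate}
\end{proposition}
\begin{proof}
The subproblems are solvable by Assumption~\ref{Ass:Basic}(b). Statement (a) follows from \eqref{Eq:Test}, the definition of $\Phi_k$, and Assumption~\ref{Ass:Basic}(a).

A solution $y$ of \eqref{Eq:Sub} with parameter $\gamma$ satisfies
\begin{equation}\label{Eq:Compare}
	\ip{\nabla f(x^k)}{y-x^k}+\frac\gamma2\|y-x^k\|^2+g(y)\le g(x^k).
\end{equation}
Let $x^k$ range over a bounded set. Then $g(x^k)\le q(x^0)-f(x^k)$ is bounded above, so $\gamma\|y-x^k\|^2\le C(1+\|y-x^k\|)$. Hence $\|y-x^k\|\le1$ once $\gamma$ exceeds a fixed number. With a suitable Lipschitz constant $L$ of $\nabla f$, \eqref{Eq:Compare} then gives $q(y)\le q(x^k)-\frac{\gamma-L}2\|y-x^k\|^2$, and $y$ is accepted if also $(1-\delta)\gamma\ge L$. So the inner loop is finite and (b) holds.

Since the steps are bounded, shifts of bounded subsequences are bounded. In view of \eqref{Eq:Test}, it therefore suffices for (c) to prove $q(x^k)\to_\K q_*$. For the average rule, this follows from
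\begin{equation}\label{Eq:Avg}
	\Phi_k-\Phi_{k+1}=\omega_k\big(\Phi_k-q(x^{k+1})\big).
\end{equation}
For the max rule, \eqref{Eq:Compare} and \eqref{Eq:Test} show that along any bounded subsequence
\[
	\Phi_k\ge q(x^k)\ge q(x^{k+1})-C\|\Delta^k\|^2\ge q(x^{k+1})-C\big(\Phi_k-q(x^{k+1})\big)^{2/p}.
\]
Thus $q(x^{k+1})\to q_*$ along such a subsequence implies $q(x^k)\to q_*$. Split $\K$ according to an index $j\in\{0,\dots,m\}$ with $q(x^{k+j})=\Phi_{k+m}$, and apply this implication $j$ times.

Finally, let $x^k\to_\K\bar x$, and let $\gamma_k\le\bar\gamma$ on $\K$. Comparing $x^{k+1}$ with an arbitrary $y$ in \eqref{Eq:Sub} and using (c), we obtain
\[
	q_*-f(\bar x)\le g(y)+\ip{\nabla f(\bar x)}{y-\bar x}+\frac{\bar\gamma}2\|y-\bar x\|^2 .
\]
The choice $y=\bar x$ and lower semicontinuity give $q(\bar x)=q_*$. The inequality then shows that $-\nabla f(\bar x)\in\widehat\partial g(\bar x)$.
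\end{proof}

We turn to the whole sequence. Fix a point $\bar x\in\dom g$ at which the following holds.

\begin{assumption}\label{Ass:Tame}
The function $f$ is subanalytic, and $g$ is polyhedral at $\bar x$.
\end{assumption}

Both assumptions are in force for the rest of this section. We normalize $\bar x=0$ and $q(\bar x)=0$. Near $0$, the function $\hat g$ of Definition~\ref{Def:Poly} agrees with $\hat g(0)$ plus its directional derivative at $0$, so we may take it to be of this form. Then there are finitely many unit vectors $\nu_l$ such that $\hat g$ is affine or identically $\infty$ on each set on which all $\ip{\nu_l}{x}$ have prescribed signs in $\{-,0,+\}$. For a small $\rho>0$, put
\[
	\hat q:=f+\hat g,\qquad B:=B_{2\rho}(0),\qquad D:=B\cap\dom\hat g,
\]
and let $L$ be a Lipschitz constant of $\nabla f$ on $B$. The set $D$ is compact, and $\hat q$ is continuous and definable on it. We take $\rho$ so small that every $x\in B$ with $q(x)$ sufficiently close to $0$ satisfies $g(x)<\bar c$, $g(x)=\hat g(x)$ and $\widehat\partial g(x)=\partial\hat g(x)$.

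A finite sequence $x^i,\dots,x^j\in D$ is called a \emph{local trajectory} if there are $\gamma_k\ge\gamma_{\min}$ with
\begin{equation}\label{Eq:Traj}
	v^{k+1}:=-\gamma_k\Delta^k-\nabla f(x^k)\in\partial\hat g(x^{k+1})\qquad(i\le k<j).
\end{equation}
By the optimality condition of \eqref{Eq:Sub}, consecutive iterates that lie in $B$ and have values close to $0$ form a local trajectory. Given a local trajectory and numbers $1\ge R_i\ge\dots\ge R_j\ge0$, we define $s_k\ge0$ by
\begin{equation}\label{Eq:s}
	s_k^2:=\|\Delta^k\|^2+|\hat q(x^k)-R_k|+|\hat q(x^{k+1})-R_{k+1}|+R_k-R_{k+1}.
\end{equation}
The next lemma is the last place where the two rules have to be distinguished.

\begin{lemma}\label{Lem:Merit}
Let $\bar x=0$ be an accumulation point of a sequence generated by Algorithm~\ref{Alg:NPG}. Put $m:=0$ for the average rule, and let
\[
	R_k:=\frac1{m+2}\sum_{j=0}^{m+1}\Phi_{k-j}\qquad(k\ge m+1).
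\]
Then $\Phi_k\le R_k$, $R_k\downarrow0$, and $s_k^p\le C(R_k-R_{k+1})$ for all large $k$ with $\|x^k\|\le\rho$.
\end{lemma}
\begin{proof}
The first two claims follow from Proposition~\ref{Prop:Basic}(a) and (d). Let $k$ be large with $\|x^k\|\le\rho$. By Proposition~\ref{Prop:Basic}(b) and (c), $x^{k-m-1},\dots,x^{k+1}$ is a local trajectory with uniformly bounded parameters $\gamma_j$. Put
\[
	d:=\Phi_{k-m-1}-\Phi_{k+1}=(m+2)(R_k-R_{k+1})\le1 .
\]
The numbers $R_k$, $R_{k+1}$ and $\Phi_k$ differ by at most $d$. It therefore suffices to show that
\begin{equation}\label{Eq:MeritGoal}
	\|\Delta^k\|^2+|q(x^k)-\Phi_k|+|q(x^{k+1})-\Phi_k|\le Cd^{2/p}.
\end{equation}
For the average rule, this follows from \eqref{Eq:Test} and from \eqref{Eq:Avg} at the indices $k-1$ and $k$.

For the max rule, choose $l\in\{k-m,\dots,k\}$ with $q(x^l)=\Phi_k$. Then \eqref{Eq:Test} gives $\|\Delta^{l-1}\|^p\le C(\Phi_{l-1}-\Phi_k)\le Cd$. For $l\le j\le k$, the vector $w^j:=\nabla f(x^j)+v^j$ satisfies $\|w^j\|\le(\gamma_{j-1}+L)\|\Delta^{j-1}\|$. Since $v^{j+1}-v^j=-\gamma_j\Delta^j-w^j$, monotonicity of $\partial\hat g$ yields $\gamma_j\|\Delta^j\|\le\|w^j\|$. Convexity of $\hat g$ and \eqref{Eq:Compare} yield
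\[
	\ip{w^j}{\Delta^j}-\frac L2\|\Delta^j\|^2\le q(x^{j+1})-q(x^j)\le\frac L2\|\Delta^j\|^2 .
\]
Hence $\|\Delta^j\|\le C\|\Delta^{j-1}\|$ and $|q(x^{j+1})-q(x^j)|\le C\|\Delta^{j-1}\|^2$. At most $m+1$ applications of these bounds prove \eqref{Eq:MeritGoal}.
\end{proof}

We say that $u\in\X$ is \emph{$\Lambda$-tangent} at $x\in D$ if
\[
	|\ip{\nu_l}{u}|\le\Lambda|\ip{\nu_l}{x}|\qquad\text{for all }l .
\]
In this case, $\hat g$ is affine on the segment $\{x+tu\mid|t|\le1/(2\Lambda)\}$. The two-sided directional derivative $\hat q'(x;u)$ therefore exists, and it is linear in such vectors $u$. Since $\hat g$ is Lipschitz on its domain, $\hat q'(x;u)$ is also the derivative of $\hat q$ along any differentiable curve in $\dom\hat g$ that passes through $x$ with velocity $u$.

Tested against tangent vectors, a proximal gradient step behaves like a gradient step. This is where polyhedrality is essential.

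\begin{lemma}\label{Lem:Step}
Along a local trajectory, every vector $u$ that is $\Lambda$-tangent at $x^k$ satisfies
\[
	\big|\gamma_k\ip{u}{\Delta^k}+\hat q'(x^k;u)\big|\le(2+L)\Lambda s_k^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{Eq:Traj}, the left-hand side equals $|\hat g'(x^k;u)-\ip{v^{k+1}}{u}|$. Put
\[
	e:=\hat g(x^k)-\hat g(x^{k+1})+\ip{v^{k+1}}{\Delta^k}\ge0 .
\]
The subgradient inequality at $x^{k+1}$ reads $\hat g(x^k+tu)\ge\hat g(x^k)-e+t\ip{v^{k+1}}{u}$. Taking $t=\pm1/(2\Lambda)$, we see that the left-hand side is at most $2\Lambda e$. Moreover,
\[
	e=\hat q(x^k)-\hat q(x^{k+1})-\gamma_k\|\Delta^k\|^2+f(x^{k+1})-f(x^k)-\ip{\nabla f(x^k)}{\Delta^k}\le\Big(1+\frac L2\Big)s_k^2 .\qedhere
\]
\end{proof}

The following geometric lemma takes over the role of the usual length estimate. It shows that steps which are normal to a Lipschitz stratification up to second order cannot add up coherently.

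\begin{lemma}\label{Lem:Var}
Let $Z$ be stratified as in Theorem~\ref{Thm:Strat}, and let $1<r<2$. Call a stratified field on $Z$ \emph{admissible} if it is $1$-Lipschitz and bounded by $1$. There is a constant $C$ with the following property. If $z^i,\dots,z^j\in Z$ and $\sigma_k,e_k\ge0$ satisfy
\begin{equation}\label{Eq:Normal}
	\|z^{k+1}-z^k\|\le\sigma_k+e_k,\qquad
	|\ip{\xi(z^k)}{z^{k+1}-z^k}|\le\sigma_k^2+e_k\|\xi(z^k)\|
\end{equation}
for $i\le k<j$ and all admissible $\xi$, then
\[
	V_r(z;i,j)\le CW,\qquad\text{where}\quad W:=\Big(\sum_{k=i}^{j-1}\sigma_k^r\Big)^{1/r}+\sum_{k=i}^{j-1}e_k .
\]
\end{lemma}
\begin{proof}
Write $V:=V_r(z;i,j)$. We will find $\eta>0$, independent of the sequence, such that
\begin{equation}\label{Eq:Half}
	W\le\eta V\quad\Longrightarrow\quad\|z^j-z^i\|\le V/2 .
\end{equation}
Then $\|z^j-z^i\|\le V/2+W/\eta$ in all cases. Applying this to each interval of a maximizing partition and using Minkowski's inequality gives $V\le V/2+W/\eta$, which is the assertion.

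In proving \eqref{Eq:Half}, we may assume $0<V\le2\diam Z$. Put $\varepsilon_{-1}:=1/(1+2\diam Z)$. Positive numbers $\varepsilon_l\le\varepsilon_{l-1}/2$, $l=0,\dots,N$, will be chosen at the end, and the constants $C$ below do not depend on them. Set $\eta:=\varepsilon_N$ and $\varrho_l:=(\varepsilon_l\varepsilon_{l-1})^{1/2}$.

\smallskip
\noindent\textbf{Step 1: Classes of indices.}
The \emph{type} of $k\in\{i,\dots,j\}$ is the least $l$ with $\dist(z^k,Z^l)\le\varepsilon_lV$. For $k$ of type $l$, choose a nearest point $\hat z^k\in Z^l$. Then
\[
	\dist(\hat z^k,Z^{l-1})\ge d_l:=\varepsilon_{l-1}V/2,
\]
so we can assign to $k$ a piece of $Z^l\setminus Z^{l-1}$, in the sense of Theorem~\ref{Thm:Strat}(c), that contains $\hat z^k$. Note that
\begin{equation}\label{Eq:Scales}
	d_l\le1,\qquad W\le\varepsilon_lV\le\varrho_lV\le2d_l,\qquad(\varrho_lV)^2/d_l=2\varepsilon_lV .
\end{equation}
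For each $l$, cut $\{i,\dots,j\}$ from left to right into maximal blocks of consecutive indices with $r$-variation at most $\varrho_lV$. By superadditivity, there are at most $1+\varrho_l^{-r}$ such $l$-blocks. Two indices belong to the same \emph{class} if they have the same type $l$, the same piece and the same $l$-block. There are at most $C\varrho_l^{-r}$ classes of type $l$.

\smallskip
\noindent\textbf{Step 2: Each class has small diameter.}
We claim that
\begin{equation}\label{Eq:Class}
	\|z^b-z^a\|\le C\varepsilon_lV\qquad\text{if $a<b$ belong to the same class of type $l$.}
\end{equation}
Let $T$ be the tangent space of the stratum at $\hat z^a$, and let $u\in T$ be a unit vector. Apply Theorem~\ref{Thm:Strat}(b) to the field that vanishes on $Z^{l-1}$ and equals $d_lu$ at $\hat z^a$. After division by $d_l$, we obtain a field $\xi_u$ such that $\xi_u(\hat z^a)=u$ and $d_l\xi_u/C$ is admissible.

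We first bound the normal component of $z^b-z^a$. Since $\|\hat z^b-\hat z^a\|\le3\varrho_lV$, these two points are joined in $Z^l\setminus Z^{l-1}$ by an arc of length at most $C\varrho_lV$. At each point $y$ of the arc, the tangent space has dimension $l$ and contains all $\xi_u(y)$, where $\|\xi_u(y)-u\|\le C\varrho_lV/d_l$. Hence its unit vectors lie within $C\varrho_lV/d_l$ of $T$. Integration along the arc gives $\dist(\hat z^b-\hat z^a,T)\le C(\varrho_lV)^2/d_l$. By \eqref{Eq:Scales}, it follows that $\dist(z^b-z^a,T)\le C\varepsilon_lV$.

For the tangential component, write
\begin{align*}
	\ip{u}{z^b-z^a}={}&\sum_{k=a}^{b-1}\ip{\xi_u(z^k)}{z^{k+1}-z^k}-\sum_{k=a}^{b-1}\ip{\xi_u(z^k)-\xi_u(z^a)}{z^{k+1}-z^k}\\
	&-\ip{\xi_u(z^a)-u}{z^b-z^a}.
\end{align*}
On the block we have $\|\xi_u(z^k)\|\le1+C\varrho_lV/d_l\le C$. By \eqref{Eq:Normal} and $r<2$, the first term is therefore at most $CW^2/d_l+CW$ in modulus. The second is at most $C(\varrho_lV)^2/d_l$, by Lemma~\ref{Lem:Young} with $\beta=1$. The third is at most $C\varepsilon_lV\cdot\varrho_lV/d_l$. By \eqref{Eq:Scales}, all three are at most $C\varepsilon_lV$, and \eqref{Eq:Class} follows.

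\smallskip
\noindent\textbf{Step 3: Summation.}
Starting at $i$, jump to the last index of the current class, advance by one index, and repeat until $j$ is reached. No class is used twice, and a single step has length at most $W\le\varepsilon_NV$. Thus
\[
	\|z^j-z^i\|\le CV\sum_{l=0}^N\varrho_l^{-r}\varepsilon_l=CV\sum_{l=0}^N\varepsilon_l^{1-r/2}\varepsilon_{l-1}^{-r/2}.
\]
As $r<2$, we can choose $\varepsilon_0,\dots,\varepsilon_N$ successively so small that the right-hand side is at most $V/2$.
\end{proof}

Applied to a suitable graph of $\hat q$, the lemma gives an estimate for arbitrary local trajectories. No decrease of the objective is assumed.

\begin{proposition}\label{Prop:Var}
Let $1<r<2$, and let $K\ge2$ be an integer. There is a constant $C$ such that for all local trajectories $x^i,\dots,x^j$ and all $1\ge R_i\ge\dots\ge R_j\ge0$,
\[
	V_r(x;i,j)\le C\bigg[\Big(\sum_{k=i}^{j-1}s_k^r\Big)^{1/r}+R_i^{1/K}+(j-i)R_i^{1-1/K}\bigg].
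\]
\end{proposition}
\begin{proof}
Let $b:=1+\max_D|\hat q|$ and $Z:=B\times[0,1]\times[-b,b]$, with coordinates $(x,c,w)$. Stratify $Z$ compatibly with its intersections with the hyperplanes $\{w=0\}$ and $\{\ip{\nu_l}{x}=0\}$, and with
\[
	\Gamma:=\{(x,c,w)\in Z\mid x\in D,\ \hat q(x)=c^K+w\}.
\]
Put $c_k:=R_k^{1/K}$, $w_k:=\hat q(x^k)-R_k$ and $z^k:=(x^k,c_k,w_k)\in\Gamma$. Let $\xi$ be admissible, and write $\xi(z^k)=(u,\dot c,\dot w)$.

The orthogonal projection of $z^k$ onto each of the hyperplanes lies in $Z$, and there $\xi$ is parallel to the hyperplane. Since $\xi$ is $1$-Lipschitz, it follows that $|\dot w|\le|w_k|\le s_k^2$ and that $u$ is $1$-tangent at $x^k$. Furthermore, $\xi(z^k)$ is the velocity of a curve in $\Gamma$, so
\[
	\hat q'(x^k;u)=Kc_k^{K-1}\dot c+\dot w .
\]
Lemma~\ref{Lem:Step} and $\gamma_k\ge\gamma_{\min}$ now give $|\ip{u}{\Delta^k}|\le Cs_k^2+CR_i^{1-1/K}|\dot c|$. Consequently,
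\[
	|\ip{\xi(z^k)}{z^{k+1}-z^k}|\le Cs_k^2+\big(CR_i^{1-1/K}+c_k-c_{k+1}\big)\|\xi(z^k)\|.
\]
The numbers $s_k$ are uniformly bounded, so we also have
\[
	\|z^{k+1}-z^k\|\le s_k+(c_k-c_{k+1})+s_k^2\le Cs_k+c_k-c_{k+1}.
\]
Thus Lemma~\ref{Lem:Var} applies with $\sigma_k:=Cs_k$ and $e_k:=CR_i^{1-1/K}+c_k-c_{k+1}$.
\end{proof}

To use Proposition~\ref{Prop:Var}, we must show that the merit function leaves an interval $[E,2E]$ after substantially fewer than $1/E$ iterations. The KL inequality and \eqref{Eq:Test} alone do not give this, so we need a stronger statement. For $g=0$, the {\L}ojasiewicz inequality says that at each point with $f(x)\in[E,2E]$ there is a vector $\xi(x)$ of norm at most $E^\kappa$ with $\ip{\nabla f(x)}{\xi(x)}\ge E/2$. We show that these vectors can be chosen with a small H\"older constant, even though the direction of $\nabla f$ may change abruptly across a valley.

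\begin{lemma}\label{Lem:Field}
Let $\beta\in(0,1)$ and $\varepsilon>0$ be rational. There is $\kappa>0$ such that for each sufficiently small $E>0$ there exists $\xi\colon D\to\X$ with the following properties for all $x,y\in D$:
\begin{enumerate}
\item $\|\xi(x)\|\le E^\kappa$ and $\|\xi(x)-\xi(y)\|\le E^\kappa\|x-y\|^\beta$;
\item $\xi(x)$ is $E^{-\varepsilon}$-tangent at $x$;
\item $\hat q'(x;\xi(x))\ge E/2-E^{-\varepsilon}\dist\big(\hat q(x),[E,2E]\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_E(x)$ be the set of vectors that satisfy (b) and (c) in place of $\xi(x)$. It is closed and convex, and it depends definably on $(E,x)$. Put $M:=2^n$. Call $\lambda>0$ \emph{feasible} for $E$ and a tuple $\mathbf x=(x_1,\dots,x_M)\in D^M$ if there are $u_i\in F_E(x_i)$ with
\[
	\|u_i\|\le\lambda,\qquad\|u_i-u_j\|\le\lambda\|x_i-x_j\|^\beta\qquad(1\le i,j\le M).
\]
Let $\lambda(E,\mathbf x)$ be the infimum of the set consisting of $1$ and all feasible $\lambda$, and let $\lambda(E):=\sup_{\mathbf x}\lambda(E,\mathbf x)$. Both functions are definable. Select a definable curve $E\mapsto\mathbf x(E)$ with $\lambda(E,\mathbf x(E))\ge\lambda(E)/2$. For small $E$, we test it with its own velocity,
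\[
	u_i:=E\,x_i'(E).
\]

By (P2), $\|u_i\|\le CE^{\kappa_0}$ for some $\kappa_0>0$. By (P1), applied to the coordinates of $x_i-x_j$, we have $\|u_i-u_j\|\le C\|x_i-x_j\|$. Interpolating between the two bounds gives
\[
	\|u_i-u_j\|\le CE^{(1-\beta)\kappa_0}\|x_i-x_j\|^\beta .
\]
By (P1), applied to $\ip{\nu_l}{x_i}$, the vector $u_i$ is $C$-tangent at $x_i$, so it satisfies (b) for small $E$.

To check (c), put $\varphi(E):=\hat q(x_i(E))$, so that $\hat q'(x_i;u_i)=E\varphi'(E)$. If the limit of $\varphi(E)/E$ lies in $[1,2]$, then $E\varphi'(E)\ge E/2$ for small $E$, by (P3). Otherwise, $\dist(\varphi(E),[E,2E])\ge(E+|\varphi(E)|)/C$, whereas $|E\varphi'(E)|\le C|\varphi(E)|$ by (P1). In both cases $u_i$ satisfies (c) for small $E$.

We conclude that $\lambda(E)\le2\lambda(E,\mathbf x(E))\le CE^{(1-\beta)\kappa_0}$. With $\kappa:=(1-\beta)\kappa_0/3$, the number $E^{2\kappa}$ is therefore feasible for \emph{every} tuple when $E$ is small. Now apply Theorem~\ref{Thm:FS} to $x\mapsto F_E(x)\cap B_{E^{2\kappa}}(0)$, where $D$ carries the metric $\|x-y\|^\beta$. The resulting selection has H\"older constant $CE^{2\kappa}\le E^\kappa$.
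\end{proof}

We can now prove the main result.

\begin{theorem}\label{Thm:Main}
Let Assumption~\ref{Ass:Basic} hold, and let $\{x^k\}$ be generated by Algorithm~\ref{Alg:NPG} with either rule and with $2\le p<4$. Suppose that Assumption~\ref{Ass:Tame} holds at some accumulation point $\bar x$. Then:
\begin{enumerate}
\item the entire sequence converges to $\bar x$, and $\bar x$ is stationary;
\item the sequence has finite $r$-variation for every $r>p/2$;
\item there is $\eta>0$ such that $\Phi_k-q(\bar x)=O(k^{-1-2\eta})$ and $\|x^k-\bar x\|=O(k^{-\eta})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Stationarity was shown in Proposition~\ref{Prop:Basic}. We keep the normalization $\bar x=0$, $q(\bar x)=0$, and take $R_k$ from Lemma~\ref{Lem:Merit}. If $R_k$ vanishes eventually, that lemma shows that the sequence is eventually constant. So assume that all $R_k$ are positive.

Since $p<4$, we can fix $r\in(p/2,2)$; it suffices to prove (b) for such $r$. Put
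\[
	\mu:=\frac2p-\frac1r>0 .
\]
Choose rational numbers $\beta\in(r-1,1)$ and $\varepsilon\in(0,\mu)$, take $\kappa$ from Lemma~\ref{Lem:Field}, and then fix an integer $K\ge3$ with $2/K<\min\{\kappa,\mu\}$.

\smallskip
\noindent\textbf{Step 1: One level of the merit function.}
Let $i$ be large, let $E$ be small, and suppose that $\|x^k\|\le\rho$ and $R_k\in[E,2E]$ for $i\le k<j$. We claim that
\begin{equation}\label{Eq:Level}
	j-i<E^{-1+2/K}\qquad\text{and}\qquad V_r(x;i,j)\le CE^{1/K}.
\end{equation}
By Proposition~\ref{Prop:Basic}, $x^i,\dots,x^j$ is a local trajectory, and $\gamma_k\le\bar\gamma$ on it for a fixed $\bar\gamma$.

Assume first that $j-i\le n_E:=\lceil E^{-1+2/K}\rceil$. In particular, $j-i\le2/E$. Lemma~\ref{Lem:Merit} gives $\sum_{k=i}^{j-1}s_k^p\le CE$, and so, by H\"older's inequality,
\begin{equation}\label{Eq:Holder}
	\Big(\sum_{k=i}^{j-1}s_k^2\Big)^{1/2}\le\Big(\sum_{k=i}^{j-1}s_k^r\Big)^{1/r}\le C(j-i)^{1/r-1/p}E^{1/p}\le CE^\mu .
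\end{equation}
Proposition~\ref{Prop:Var} now yields
\begin{equation}\label{Eq:VarLevel}
	V_r(x;i,j)\le C\big(E^\mu+E^{1/K}+n_EE^{1-1/K}\big)\le CE^{1/K}\le1 .
\end{equation}

Let $\xi$ be the field of Lemma~\ref{Lem:Field}. Since $\dist(\hat q(x^k),[E,2E])\le s_k^2$, Lemma~\ref{Lem:Step} gives
\[
	-\gamma_k\ip{\xi(x^k)}{\Delta^k}\ge\frac E2-(3+L)E^{-\varepsilon}s_k^2 .
\]
Divide by $\gamma_k$ and sum. Using Lemma~\ref{Lem:Young}, Lemma~\ref{Lem:Field}(a), \eqref{Eq:Holder} and \eqref{Eq:VarLevel}, we obtain
\[
	\frac{(j-i)E}{2\bar\gamma}\le\Big|\sum_{k=i}^{j-1}\ip{\xi(x^k)}{\Delta^k}\Big|+CE^{-\varepsilon}\sum_{k=i}^{j-1}s_k^2\le CE^\kappa+CE^{2\mu-\varepsilon}.
\]
Both exponents on the right exceed $2/K$, so $j-i=n_E$ is impossible for small $E$. A longer interval is impossible as well, since it would contain one with exactly $n_E$ steps. This proves \eqref{Eq:Level}.

\smallskip
\noindent\textbf{Step 2: Summation over the levels.}
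Let $i$ be large, and suppose only that $\|x^k\|\le\rho$ for $i\le k<j$. Group these indices according to the integer $l\ge0$ with $2^{-l-1}R_i<R_k\le2^{-l}R_i$. Each group is an interval. By \eqref{Eq:Level} and subadditivity,
\begin{equation}\label{Eq:Tail}
	\|x^j-x^i\|\le V_r(x;i,j)\le CR_i^{1/K}.
\end{equation}
As $0$ is an accumulation point, there is a large index $i_0$ with $\|x^{i_0}\|+CR_{i_0}^{1/K}\le\rho$. By induction, $\|x^k\|\le\rho$ for all $k\ge i_0$. Hence \eqref{Eq:Tail} holds for all $j>i\ge i_0$, which proves (a) and (b).

Finally, summing the first bound in \eqref{Eq:Level} over the levels $E=2^lR_k$, $l\ge0$, that are visited after $i_0$ gives $k-i_0\le CR_k^{-1+2/K}$. Thus $\Phi_k\le R_k=O(k^{-K/(K-2)})$, and $\|x^k\|\le CR_k^{1/K}$ by \eqref{Eq:Tail}. This is (c) with $\eta=1/(K-2)$.
\end{proof}

Proposition~\ref{Prop:Var} also gives a criterion that is independent of how the parameters $\gamma_k$ are found.

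\begin{theorem}\label{Thm:Free}
Let Assumption~\ref{Ass:Basic} hold, let $x^0\in\dom g$, and let each $x^{k+1}$ solve \eqref{Eq:Sub} with an arbitrary $\gamma_k\ge\gamma_{\min}$. Suppose that Assumption~\ref{Ass:Tame} holds at an accumulation point $\bar x\in\dom g$ and that
\[
	\sum_{k=0}^\infty\Big(\|x^{k+1}-x^k\|^2+|q(x^k)-q(\bar x)|\Big)^{s}<\infty\qquad\text{for some }s\in(0,1).
\]
Then $x^k\to\bar x$. In particular, if $g=0$ and $f$ is subanalytic, then every bounded sequence of this kind with $f(x^k)-\inf f=O(k^{-1-\varepsilon})$ for some $\varepsilon>0$ converges.
\end{theorem}
\begin{proof}
We may assume that $r:=2s>1$. Take $R_k:=0$, so that $\sum_ks_k^r<\infty$ when $s_k$ is formed with the values of $q$. Let $i$ be large, and let $\|x^k\|\le\rho$ for $i\le k<j$. Since $\Delta^k\to0$ and $q(x^k)\to0$, the points $x^i,\dots,x^j$ form a local trajectory. Proposition~\ref{Prop:Var} gives $\|x^j-x^i\|\le C(\sum_{k\ge i}s_k^r)^{1/r}$, and we conclude as after \eqref{Eq:Tail}. The last assertion follows because the descent lemma gives $\|\nabla f\|^2\le C(f-\inf f)$ on bounded sets.
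\end{proof}

\section{The Critical Orders and Nonconvergence Results}\label{Sec:Sharp}

In both constructions below, the first trial parameter $\gamma_k^0$ passes the test \eqref{Eq:Test} with $\delta=1$ and with $q(x^k)$ in place of $\Phi_k$. Since $\Phi_k\ge q(x^k)$, the sequences are generated by Algorithm~\ref{Alg:NPG} under the monotone, average and max rules alike, for all $\delta$ and $\tau$.

We first show that Theorem~\ref{Thm:Main} does not extend to $p=4$, and that $\varepsilon>0$ is needed in Theorem~\ref{Thm:Free}.

\begin{theorem}\label{Thm:Four}
Let $p\ge4$, $\gamma_{\min}\le1/2$, $\gamma_{\max}\ge3$, $\X=\R^3$, $g=0$, and
\[
	f(y,u,v):=\tfrac12\lambda(y)u^2+\tfrac12\lambda(-y)v^2,\qquad\lambda(y):=1+(1-10y)^2 .
\]
Then $\|\nabla f\|^2\ge2f\ge0$. For suitable choices of $x^0$ and $\gamma_k^0$, Algorithm~\ref{Alg:NPG} generates a bounded sequence that satisfies $f(x^k)=O(1/k)$ and does not converge.
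\end{theorem}
\begin{proof}
The first claim follows from $\lambda\ge1$. Put $t:=10y$. For $|t|<1/4$, both $\lambda(y)$ and $\lambda(-y)$ lie in $(25/16,41/16)$. Call a step $x^+=x-\nabla f(x)/\gamma$ \emph{good} if $\gamma\in(1/2,3)$, if it ends in $\{|t|<1/4\}$, and if
\[
	\|x^+-x\|<1,\qquad f(x^+)<f(x)-\frac\gamma2\|x^+-x\|^4 .
\]
Good steps are accepted for every $p\ge4$, and being good is an open condition. A \emph{reflection} is a step with $\gamma=\lambda(y)/2$; it maps $u$ to $-u$. A \emph{reset} is a step with $\gamma=\lambda(y)$; it maps $u$ to $0$.

\smallskip
\noindent\textbf{Step 1: A sweep.}
Start at a point $P$ with $v=0$, $0<|u|<10^{-2}$ and $t\in(-1/4,-1/8)$. The plane $\{v=0\}$ is invariant. As long as $|t|<1/4$, a reflection increases $t$ by
\[
	h=100(1-t)u^2/\gamma\in[50u^2,160u^2].
\]
It decreases $f$ by $\frac12u^2h(2-2t-h)\ge25u^4$. Its squared length is $4u^2+h^2/100\le5u^2$, and $\gamma/2<1$. We reflect until $t>1/8$, which takes at most $u^{-2}$ steps, all of them good. Then we reset. This increases $t$ by at most $80u^2$, has squared length at most $2u^2$, and lowers $f$ from at least $u^2/2$ to $0$. So the reset is good, and it ends with $t\in(1/8,1/4)$. We call this finite list of instructions the \emph{sweep of $P$}.

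Now apply the sweep of $P$ to a nearby point with $v\ne0$. If this point is close enough to $P$, all steps remain good, and we end with $u=0$, with $t\in(1/8,1/4)$, and with $|v|$ as small as we wish. Each step multiplies $v$ by $1-\lambda(-y)/\gamma$. This factor is nonzero for a reflection because $2\lambda(-y)>\lambda(y)$, and for the reset because $y>0$ there. Hence we end with $v\ne0$.

\smallskip
\noindent\textbf{Step 2: Alternating sweeps.}
The function $f$ is invariant under $(y,u,v)\mapsto(-y,v,u)$. The end point $P'$ of Step~1 therefore has a mirrored sweep, which reflects $v$ and brings $t$ back to $(-1/4,-1/8)$. Before executing it, perturb the parameter $\gamma$ of the last reset slightly. That step remains good, and it now ends at a point with $u\ne0$ which is as close to $P'$ as we wish. From there, the mirrored sweep of $P'$ consists of good steps and ends at a point of the same kind as $P$.

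Repeat this procedure indefinitely. No step is modified more than once, so we obtain an infinite sequence of good steps. It is bounded, and it visits both $\{t>1/8\}$ and $\{t<-1/8\}$ infinitely often.

Let $\alpha_j$ be the modulus of the reflected coordinate in the $j$th sweep. By taking the perturbations small enough, we ensure that $\alpha_{j+1}\le\alpha_j/2$, that the $j$th sweep has $O(\alpha_j^{-2})$ steps, and that $f\le2\alpha_j^2$ during it. Then $k=O(\alpha_j^{-2})$ throughout this sweep, and $f(x^k)=O(1/k)$ follows.
\end{proof}

If $g$ is curved, the direction of a proximal gradient step depends on $\gamma_k$. An oscillation of amplitude $a$ can then produce a drift of order $a$ instead of $a^2$. This lowers the critical order to two.

\begin{theorem}\label{Thm:Two}
For every $p>2$, there are a polynomial $f$ and a convex quadratic form $g$ on a four-dimensional Euclidean space with the following properties. The objective $q=f+g$ is convex and nonnegative. For suitable $\gamma_{\min}$, $\gamma_{\max}$, $x^0$ and $\gamma_k^0$, Algorithm~\ref{Alg:NPG} generates a bounded sequence that does not converge.
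\end{theorem}
\begin{proof}
\textbf{Step 1: The data.}
With a number $\Lambda$ to be determined, let
\[
	A:=\begin{pmatrix}4&-3&-1\\-3&4&-1\\-1&-1&2\end{pmatrix},\quad
	H:=\begin{pmatrix}2&-1&-1\\-1&\frac32&\frac1{20}\\[1pt]-1&\frac1{20}&\frac34\end{pmatrix},\quad
	G:=\begin{pmatrix}\Lambda&-1&\frac2{41}\\[1pt]-1&\frac12&-\frac1{20}\\[1pt]\frac2{41}&-\frac1{20}&\frac1{164}\end{pmatrix}.
\]
The matrix $A$ is positive semidefinite, and its kernel is spanned by $\mathbf 1:=(1,1,1)^\top$. The leading principal minors of $H$ are $2$, $2$ and $19/200$, so $H$ is positive definite. Since $1/328>1/400$, the matrix $G$ is positive definite for large $\Lambda$. Put
\[
	a^1=a^4:=(2,-1,-1)^\top,\qquad a^2:=(-2,2,0)^\top,\qquad a^3:=(1,-2,1)^\top,
\]
and $(t_1,t_2,t_3):=(0,1,41)$. With the standard basis vectors $e^i$, direct computation gives
\begin{equation}\label{Eq:Cycle}
	(H+t_iG)e^i=a^i,\qquad a^i-Ae^i=a^{i+1},\qquad(a^i)_i=\tfrac12A_{ii}\qquad(i=1,2,3).
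\end{equation}

We next find $t_*\in(0,1)$, $\theta\in(0,1)$ and $d\in\R^3$ with
\begin{equation}\label{Eq:Reverse}
	(H+t_*G)d=a^1,\qquad a^1-Ad=-\theta a^1 .
\end{equation}
The plane spanned by $(5,2,0)^\top$ and $\mathbf 1$ is mapped by $A$ onto $\R a^1$. The last two rows of the system $(H+tG)d=a^1$ do not involve $\Lambda$. For $t=0$, they have the unique solution $d=\frac1{619}(170,-280,-580)^\top$ in this plane, and
\[
	a^1-Ad=-\tfrac{431}{619}a^1,\qquad(Hd)_1=\tfrac{1200}{619}<2,\qquad d_1>0 .
\]
For small $t>0$, they have a nearby solution in the same plane. The first row then holds for exactly one value of $\Lambda$, and this value tends to $+\infty$ as $t\downarrow0$. Fixing a small $t=t_*$, we obtain \eqref{Eq:Reverse} with $G$ positive definite.

Choose $\gamma_{\min}>0$ so small that $S:=H-\gamma_{\min}G$ is positive definite, and let $\gamma_{\max}:=\gamma_{\min}+41$. Fix an even integer $N\ge4$ with $(2N-2)/(N-2)<p$. On $\R^3\times\R$, with the Euclidean norm given by $\|(z,w)\|^2=z^\top Gz+w^2$, define
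\[
	g(z,w):=\tfrac12z^\top Sz,\qquad q(z,w):=\tfrac12z^\top Az+w^N/N,\qquad f:=q-g .
\]
The solution of \eqref{Eq:Sub} with parameter $\gamma=\gamma_{\min}+t$ is
\[
	z^+=z-(H+tG)^{-1}Az,\qquad w^+=w-w^{N-1}/\gamma .
\]

\smallskip
\noindent\textbf{Step 2: The sequence.}
Suppose that $Az=\alpha a^1$. By \eqref{Eq:Cycle}, three steps with $t=t_1,t_2,t_3$ subtract $\alpha e^1$, $\alpha e^2$ and $\alpha e^3$ from $z$, and none of them changes $z^\top Az$. This \emph{cycle} translates $z$ by $-\alpha\mathbf 1$ and restores $Az=\alpha a^1$. By \eqref{Eq:Reverse}, a single step with $t=t_*$ replaces $\alpha$ by $-\theta\alpha$ and multiplies $z^\top Az$ by $\theta^2$. We call it a \emph{reversal}.

Start from $z^0=\frac{\alpha_0}7(5,2,0)^\top$ and $w_0>0$, where $0<\alpha_0\le1$. Perform cycles until $\operatorname{sign}(\alpha)z_3\le-1$, then perform a reversal, and repeat. The coordinate $z_3$ stays bounded and passes $-1$ and $1$ infinitely often. Since $Az^k\to0$, the sequence $\{z^k\}$ is bounded and does not converge. Each phase has $O(1/|\alpha|)$ steps, and $|\alpha|$ decreases geometrically from phase to phase. Hence the current amplitude $\alpha$ at iteration $k$ satisfies
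\begin{equation}\label{Eq:Amp}
	\|z^{k+1}-z^k\|\le C|\alpha|,\qquad k+1\le C/|\alpha|,
\end{equation}
with $C$ independent of $\alpha_0$ and $w_0$.

\smallskip
\noindent\textbf{Step 3: Acceptance.}
For small $w_0$, the numbers $w_k$ are positive and decreasing, and $w_{k+1}^{2-N}-w_k^{2-N}\le C$. Thus $w_k\ge c(k+1)^{-1/(N-2)}$, where $c>0$ depends on $w_0$ but not on $\alpha_0$. Since $z^\top Az$ never increases, the descent lemma for $w^N/N$ gives
\[
	q(x^k)-q(x^{k+1})\ge\frac{w_k^{2N-2}}{2\gamma_{\max}},\qquad\text{whereas}\qquad
	\frac{\gamma_k}2\|\Delta^k\|^p\le Cw_k^{(N-1)p}+C|\alpha|^p .
\]
As $p>2$, we can fix $w_0$ so small that $Cw_k^{(N-1)p}\le w_k^{2N-2}/(4\gamma_{\max})$ for all $k$. By \eqref{Eq:Amp}, $w_k^{2N-2}\ge c'|\alpha|^{(2N-2)/(N-2)}$ with $c'>0$ independent of $\alpha_0$. By the choice of $N$, also $C|\alpha|^p\le w_k^{2N-2}/(4\gamma_{\max})$ for all $k$ once $\alpha_0$ is small. So every step is accepted.
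\end{proof}

\begin{remark}\label{Rem:Length}
For each $p>2$, the sequence in Theorem~\ref{Thm:Main} can have infinite length. On $\R^2$, take $g=0$ and $f(z,w)=z^2/2+w^N/N$ with $N$ as above. The parameters $\gamma_k=(k+2)/(2k+3)$ give $z_k=(-1)^kz_0/(k+1)$. The argument of Step~3, with $\alpha=z_k$, shows that all steps are accepted if first $w_0>0$ and then $z_0>0$ are chosen small. Clearly $\sum_k|z_{k+1}-z_k|=\infty$.
\end{remark}

\section{Conclusion}\label{Sec:Con}

For subanalytic problems with a locally Lipschitz gradient, we have determined the orders $p\ge2$ of decrease that guarantee convergence of proximal gradient iterates with an accumulation point. For general $g$, only the classical order $p=2$ does. For locally polyhedral $g$, and in particular for the gradient method, exactly the orders $p<4$ do. The answer is the same for the monotone, average and max line searches, so it is decided by the geometry of $g$ and not by the reference value.

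Our results are sharp within the scale of powers. They leave open which forcing functions that vanish only slightly more slowly than $t^4$, such as $t^4|\log t|^a$, still guarantee convergence. The counterexamples also use the freedom to choose $\gamma_k^0$ anywhere in $[\gamma_{\min},\gamma_{\max}]$, and specific choices of the trial parameter may tolerate weaker tests.

\begin{thebibliography}{99}

\bibitem{AMA}
P.-A. Absil, R.~Mahony, and B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
{\em SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{ALP}
S.~Arora, Z.~Li, and A.~Panigrahi.
Understanding gradient descent on the edge of stability in deep learning.
In {\em Proceedings of the 39th International Conference on Machine Learning}, 2022.

\bibitem{ABS}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods.
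{\em Mathematical Programming}, 137:91--129, 2013.

\bibitem{DeMarchi}
A.~De~Marchi.
Proximal gradient methods beyond monotony.
{\em Journal of Nonsmooth Analysis and Optimization}, 4(10290), 2023.

\bibitem{DM}
L.~van~den Dries and C.~Miller.
Geometric categories and o-minimal structures.
{\em Duke Mathematical Journal}, 84(2):497--540, 1996.

\bibitem{FS}
C.~Fefferman and P.~Shvartsman.
Sharp finiteness principles for Lipschitz selections.
{\em Geometric and Functional Analysis}, 28:1641--1705, 2018.

\bibitem{GLL}
L.~Grippo, F.~Lampariello, and S.~Lucidi.
A nonmonotone line search technique for Newton's method.
{\em SIAM Journal on Numerical Analysis}, 23(4):707--716, 1986.

\bibitem{JKM}
X.~Jia, C.~Kanzow, and P.~Mehlitz.
Convergence analysis of the proximal gradient method in the presence of the Kurdyka--{\L}ojasiewicz property without global Lipschitz assumptions.
{\em SIAM Journal on Optimization}, 33(4):3038--3056, 2023.

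\bibitem{JW}
X.~Jia and K.~Wang.
Convergence analysis of nonmonotone proximal gradient methods under local Lipschitz continuity and Kurdyka--{\L}ojasiewicz property.
{\em arXiv preprint arXiv:2411.19256}, 2024.

\bibitem{JW2}
X.~Jia and K.~Wang.
Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka--{\L}ojasiewicz property.
{\em arXiv preprint arXiv:2612.50481}, 2027.

\bibitem{KL}
C.~Kanzow and L.~Lehmann.
Convergence of nonmonotone proximal gradient methods under the Kurdyka--{\L}ojasiewicz property without a global Lipschitz assumption.
{\em arXiv preprint arXiv:2411.12376}, 2024.

\bibitem{KM}
C.~Kanzow and P.~Mehlitz.
Convergence properties of monotone and nonmonotone proximal gradient methods revisited.
{\em Journal of Optimization Theory and Applications}, 195(2):624--646, 2022.

\bibitem{Kurdyka}
K.~Kurdyka.
On a subanalytic stratification satisfying a Whitney property with exponent~1.
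In {\em Real Algebraic Geometry}, Lecture Notes in Mathematics 1524, pages 316--322. Springer, 1992.

\bibitem{LS}
L.~Lai and M.~Song.
On the diameter of subgradient sequences in o-minimal structures.
{\em arXiv preprint}, 2025.

\bibitem{Mostowski}
T.~Mostowski.
Lipschitz equisingularity.
{\em Dissertationes Mathematicae}, 243, 1985.

\bibitem{NV}
N.~Nguyen and G.~Valette.
Lipschitz stratifications in o-minimal structures.
{\em Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 49(2):399--421, 2016.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt.
{\em Iterative Solution of Nonlinear Equations in Several Variables}.
Academic Press, 1970.

\bibitem{Parusinski}
A.~Parusi\'nski.
Lipschitz stratification of subanalytic sets.
{\em Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 27(6):661--696, 1994.

\bibitem{QTPQ1}
Y.~Qian, T.~Tao, S.~Pan, and H.~Qi.
Convergence of ZH-type nonmonotone descent method for Kurdyka--{\L}ojasiewicz optimization problems.
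{\em arXiv preprint arXiv:2406.05740}, 2024.

\bibitem{QTPQ2}
Y.~Qian, T.~Tao, S.~Pan, and H.~Qi.
GLL-type nonmonotone descent methods revisited under Kurdyka--{\L}ojasiewicz property.
{\em arXiv preprint arXiv:2504.11385}, 2025.

\bibitem{RW}
C.~W. Royer and S.~J. Wright.
Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization.
{\em SIAM Journal on Optimization}, 28(2):1448--1477, 2018.

\bibitem{Young}
L.~C. Young.
An inequality of the H\"older type, connected with Stieltjes integration.
{\em Acta Mathematica}, 67:251--282, 1936.

\bibitem{ZH}
H.~Zhang and W.~W. Hager.
A nonmonotone line search technique and its application to unconstrained optimization.
{\em SIAM Journal on Optimization}, 14(4):1043--1056, 2004.

\bibitem{ZWL}
Y.~Zhou, Z.~Wang, and Y.~Liang.
Convergence of cubic regularization for nonconvex optimization under KL property.
In {\em Advances in Neural Information Processing Systems}, volume~31, 2018.

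\end{thebibliography}

\end{document}
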